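\documentclass[11pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\SEP}{\mathrm{SEP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Beyond SDP-quality bounds: the power and limits of separable cuts for equality-constrained mixed-integer quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxations of mixed-integer quadratic programs with $n$ bounded variables and $m\ge1$ linear equalities. The quadratic cuts of Nohra, Raghunathan and Sahinidis perturb the diagonal of the objective so that it becomes convex on the feasible polytope, and their strength is limited by a semidefinite program (SDP). We determine, up to powers of $\log n$, how much is gained in the worst case by allowing arbitrary univariate perturbations. We assume that the variable bounds are tight and measure gaps relative to the range of the objective over the polytope. The SDP has worst-case gap $\Theta(n)$, already for one equality and a concave objective. Separable cuts have worst-case gap $\widetilde\Theta(\sqrt n+m)$, and $\widetilde\Theta(m)$ for concave objectives. The upper bounds are attained by one weighted entropy cut, whose existence we prove by duality. The lower bounds hold for all separable cuts together. Weights that guarantee a gap of $\widetilde O(\sqrt{mn})$ can be obtained from an SDP of polynomial size. In contrast, for mixed-binary problems with two complementary feasible binary points, no separable cut improves the SDP bound.
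\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about lower bounds for the problem
\begin{equation}\label{eq:miqp}
\begin{array}{rl}
\mu^*:=\min\limits_{x\in\R^n} & f(x):=x^TQx+q^Tx\\
\text{s.t.} & Ax=b\\
& x_i\in S_i,\quad i\in[n]:=\{1,\dots,n\}.
\end{array}
\end{equation}
Here $Q$ is symmetric, $A\in\R^{m\times n}$ has rank $m$, and $S_i$ is a finite union of compact intervals with smallest element $L_i$ and largest element $U_i>L_i$. Let $P:=\{x:Ax=b,\ L\le x\le U\}$. We assume throughout that \eqref{eq:miqp} is feasible, that $\Delta:=\max_Pf-\min_Pf>0$, and that the bounds are \emph{tight}, meaning that each $x_i$ attains both $L_i$ and $U_i$ on $P$. The \emph{relative gap} of a lower bound $\mu$ is $(\mu^*-\mu)/\Delta$. This normalization is customary in nonconvex quadratic programming~\cite{vav}.

A common way to bound \eqref{eq:miqp} is to convexify $f$ by changing the diagonal of $Q$. Anstreicher~\cite{ans} showed that the resulting $\alpha$BB underestimators are dominated by an SDP with diagonal constraints. Dong~\cite{dong} used many such perturbations as cutting surfaces and related them to the SDP of Buchheim and Wiegele~\cite{bw}. Quadratic convex reformulation~\cite{bep} also makes use of the equalities; see Hu and Xu~\cite{hx} for a recent version.

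Nohra, Raghunathan and Sahinidis~\cite{nrs} observed that a diagonal cut has to be convex only where $Ax=b$. Their cuts keep the off-diagonal entries of $Q$ and approximate a stronger SDP. They also proved that this SDP cannot be improved by lifting further quadratic equations implied by $Ax=b$. We show that their observation leads well beyond this SDP once the perturbation is allowed to be nonquadratic.

Nonquadratic separable perturbations are not new. Exponential~\cite{af} and spline~\cite{mf} perturbations have been used on boxes to follow a Hessian that varies from point to point, and entropy terms are used in deterministic annealing for assignment problems~\cite{rym}. In our setting the Hessian is constant. The gain comes from the equalities, which can prevent all the univariate terms from having low curvature at the same point. As for guarantees, the SDP has a bounded relative gap for binary or box constraints alone~\cite{nes,ye99}, and a logarithmic ratio for homogeneous problems over symmetric polytopes~\cite{nrt}. We know of no earlier worst-case analysis of separable perturbations that are convex only on $P$.

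Our first contribution identifies a case in which nothing is gained. If each $S_i$ is $\{0,1\}$ or $[0,1]$ and $P$ contains two complementary binary points, then all separable cuts together give exactly the SDP bound. This covers the constraint $\one^Tx=n/2$. For even $n$ and each integer $1\le k<n/2$, the conclusion fails for $\one^Tx=k$. We also give instances on which one separable cut is exact, while branch-and-bound with variable branching and SDP bounds needs exponentially many nodes.

Our second and main contribution is the worst-case relative gap for all $m\ge1$ and large $n$ (Theorem~\ref{thm:main}). Up to absolute constants, the bounds are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Relaxation and objective & Lower bound & Upper bound\\
\hline
SDP, general or concave $f$ & $n$ & $n$\\
Separable cuts, general $f$ & $\sqrt n+m/\ln(2m)$ & $(\sqrt n+m)\ln^4n$\\
Separable cuts, concave $f$ & $\ln n+m/\ln(2m)$ & $m\ln^4n$\\
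\hline
\end{tabular}
\end{center}
In particular, for concave objectives and fixed $m$, the worst-case gap drops from linear to polylogarithmic in $n$. The two upper bounds for separable cuts are existence results, and each uses a single cut.

Our third contribution is an SDP of polynomial size that produces a cut with relative gap $O(\sqrt{mn}\ln^4n)$. For general objectives and fixed $m$, this guarantee is optimal among all separable cuts up to the logarithmic factor. All comparisons are with the SDP of~\cite{nrs}, which contains no off-diagonal McCormick inequalities.

In \S\ref{sec:cuts} we define separable cuts and compare them with the SDP. The upper bounds are proved in \S\ref{sec:upper}, and the computable cut is derived in \S\ref{sec:compute}. The worst-case instances appear in \S\ref{sec:lower}, and \S\ref{sec:concl} concludes.

All our relaxations are invariant under affine scaling of the individual variables, so we take $[L_i,U_i]=[0,1]$ unless stated otherwise. By tightness, $P^\circ:=P\cap(0,1)^n$ is nonempty. The columns of $Z$ form an orthonormal basis of $\ker A$. We write
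\[
v(t):=t(1-t),\qquad \ell:=1+\ln n,\qquad \bar s:=\lceil\log_4n\rceil .
\]
The function $v$, products, quotients, absolute values and inequalities act on vectors componentwise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\ell$. By the minimax theorem we mean that infimum and supremum of a continuous biaffine function can be exchanged on a product of convex sets, one of which is compact~\cite{sion}.

\section{Construction and analysis of separable relaxations}\label{sec:cuts}

\subsection{A family of separable cuts}

Let $\Phi(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is continuous on $[L_i,U_i]$. We call $\Phi$ \emph{admissible} if $\varphi_i\le0$ on $S_i$ for every $i$ and $f+\Phi$ is convex on $P$. The underestimator $f+\Phi$ is then a \emph{separable cut}. Using all such cuts at once gives the bound
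\begin{equation}\label{eq:sep}
\mu_{\SEP}:=\inf_{x\in P}\ \sup_{\Phi\text{ admissible}}\ \bigl(f(x)+\Phi(x)\bigr)\le\mu^*.
\end{equation}

Let $l_i$ and $u_i$ be the convex and concave envelopes of $t^2$ restricted to $S_i$. With $Y=X-xx^T$, the SDP of~\cite{nrs} becomes (see Proposition~4 there)
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
\mu_{\SDP}:=\min & f(x)+\langle Q,Y\rangle\\
\text{s.t.} & x\in P,\quad Y\succeq0,\quad AY=0\\
& l_i(x_i)\le x_i^2+Y_{ii}\le u_i(x_i),\quad i\in[n].
\end{array}
\end{equation}
Its last constraint implies $Y_{ii}\le v(x_i)$, with equality for binary variables.

If $Z^T(Q+\diag(d))Z\succeq0$, then the functions $\varphi_i(t)=d_it^2-\max\{d_il_i(t),d_iu_i(t)\}$ define an admissible $\Phi$. These are the quadratic cuts of~\cite{nrs}, with the auxiliary variables eliminated. For fixed $x$, maximizing $f(x)+\Phi(x)$ over $d$ is a strictly feasible concave program. Its Lagrangian dual is the minimization over $Y$ in \eqref{eq:sdp}. Hence $\mu_{\SDP}\le\mu_{\SEP}$.

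\subsection{Relationship with the semidefinite relaxation}

We begin with an inequality that every separable cut must satisfy. It comes from averaging the Hessian over a triangle in $P$.

\begin{proposition}\label{prop:triangle}
Let $\Phi$ be admissible, let $x,p,p'\in P$, and let $h\in\ker A$. Suppose that, whenever $h_i\ne0$, we have $p_i,p_i'\in S_i$ and $x_i$ lies strictly between $p_i$ and $p_i'$. Then
\begin{equation}\label{eq:triangle}
\sum_{i:\,h_i\ne0}\frac{-\varphi_i(x_i)\,h_i^2}{|x_i-p_i|\,|x_i-p_i'|}\ \ge\ -h^TQh .
\end{equation}
\end{proposition}

\begin{proof}
We first reduce to smooth functions. Choose a segment in $P$ on which no coordinate is constant, and a random point $\zeta$ on it with a smooth density supported in its relative interior. For $0<\epsilon<1$, put
\[
\varphi_i^\epsilon(t):=(1-\epsilon)^{-2}\,\E\,\varphi_i\bigl((1-\epsilon)t+\epsilon\zeta_i\bigr).
\]
These functions are smooth and converge uniformly to $\varphi_i$ as $\epsilon\to0$. Moreover, $f+\Phi^\epsilon$ differs by an affine function from $(1-\epsilon)^{-2}\E(f+\Phi)((1-\epsilon)x+\epsilon\zeta)$, which is convex on $P$. Subtracting constants that tend to zero restores the sign condition. Thus every admissible function is, term by term, a uniform limit of smooth admissible ones.

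For smooth $\Phi$ we have $h^TQh+\frac12\sum_i\varphi_i''(z_i)h_i^2\ge0$ for all $z\in P$. Take $z=\lambda_1p+\lambda_2x+\lambda_3p'$ with $\lambda$ uniform on the standard simplex. By the Hermite--Genocchi formula, $\frac12\E\varphi_i''(z_i)$ is the second divided difference of $\varphi_i$ at $p_i,x_i,p_i'$. In this divided difference, $\varphi_i(x_i)$ has coefficient $-1/(|x_i-p_i||x_i-p_i'|)$. The values $\varphi_i(p_i)$ and $\varphi_i(p'_i)$ are nonpositive and have positive coefficients. Dropping them gives \eqref{eq:triangle}.
\end{proof}

When one triangle serves all coordinates, quadratic cuts cannot be improved.

\begin{theorem}\label{thm:rigid}
Suppose that each $S_i$ is $\{0,1\}$ or $[0,1]$, and that $p\in P$ and $\one-p\in P$ for some $p\in\{0,1\}^n$. Then $\mu_{\SEP}=\mu_{\SDP}$.
\end{theorem}

\begin{proof}
It suffices to show that $\Phi(x)\le\langle Q,Y\rangle$ for every admissible $\Phi$ and every $(x,Y)$ feasible in \eqref{eq:sdp}. Suppose first that $x\in P^\circ$, and put $d_i:=-\varphi_i(x_i)/v(x_i)$. By Proposition~\ref{prop:triangle} with $p'=\one-p$, the matrix $Q+\diag(d)$ is positive semidefinite on $\ker A$. For a binary variable, $Y_{ii}=v(x_i)$. For a continuous one, $Y_{ii}\le v(x_i)$ and $d_i\ge0$. Therefore
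\[
\langle Q,Y\rangle\ge-\sum_id_iY_{ii}\ge-\sum_id_iv(x_i)=\Phi(x).
\]
The feasible set of \eqref{eq:sdp} is convex in the coordinates $(x,Y+xx^T)$. It contains the pair $x=\frac12\one$, $Y=(p-\frac12\one)(p-\frac12\one)^T$. Hence the feasible pairs with $x\in P^\circ$ are dense in it, and the inequality extends by continuity.
\end{proof}

\subsection{Problems with a cardinality constraint}

Theorem~\ref{thm:rigid} applies to mixed-binary problems without equalities and to bisection problems. The next example shows that any imbalance in a cardinality constraint changes the picture.

\begin{example}\label{ex:card}
Let $n$ be even, let $1\le k\le n/2$ be an integer, and put $\rho=k/n$. Let $\sigma\in\{\pm1\}^n$ satisfy $\one^T\sigma=0$. Minimize $f(x)=-(\sigma^Tx)^2$ subject to $\one^Tx=k$, with each $S_i$ equal to $\{0,1\}$ or $[0,1]$. Then $\mu^*=-k^2$ and $\Delta=k^2$.

Take all $\varphi_i$ equal to a function $\varphi$ with $\varphi(0)=\varphi(1)=0$ and $\varphi''>0$ on $(0,1)$. By the Cauchy--Schwarz inequality, $\Phi$ is admissible if
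\begin{equation}\label{eq:harmonic}
\sum_i1/\varphi''(z_i)\le1/2\qquad\text{for all }z\in P^\circ.
\end{equation}
The gradient of $f+\Phi$ at $\rho\one$ is a multiple of $\one$, so the cut then gives the bound $n\varphi(\rho)$. The following choices satisfy \eqref{eq:harmonic}.
\begin{itemize}
\item[(i)] The quadratic choice $\varphi''=2n$ gives $-k(n-k)$. The feasible pair $x=\rho\one$, $Y=v(\rho)\sigma\sigma^T$ has the same value, so $\mu_{\SDP}=-k(n-k)$.
\item[(ii)] The choice $\varphi(t)=2kt\ln t$ gives $-2k^2\ln(n/k)$.
\item[(iii)] Let $\varphi''(t)=2n/(1+c(t-\rho))$ with $c>0$ small. By the Hermite--Genocchi formula at $0,\rho,1$, the bound is $-k(n-k)\bigl(1-c(1-2\rho)/3+O(c^2)\bigr)$. Hence $\mu_{\SEP}>\mu_{\SDP}$ whenever $k<n/2$.
\end{itemize}
\end{example}

Adding a linear term turns this difference into an exponential difference in tree size.

\begin{proposition}\label{prop:bb}
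For every even $k\ge2$ there is a binary problem with $n=100k$ variables and the single equality $\one^Tx=k$ on which one separable cut gives the bound $\mu^*$. On this problem, a branch-and-bound algorithm that branches by fixing one variable, and prunes only by infeasibility or by the bound \eqref{eq:sdp} at the node, needs at least $50^{k/2}$ nodes.
\end{proposition}

\begin{proof}
Take $\sigma$ as in Example~\ref{ex:card} and a set $J$ of $k$ indices with $\sigma_i=1$. Let $f(x)=-(\sigma^Tx)^2-19k\sum_{i\in J}x_i$. The indicator vector of $J$ is optimal, with $\mu^*=-20k^2$.

The choice $\varphi''(t)=4k/(t+0.01)$, $\varphi(0)=\varphi(1)=0$ satisfies \eqref{eq:harmonic}, and $\varphi'(1)-\varphi'(0)=4k\ln101<19k$. At the indicator vector of $J$, the partial derivatives of $f+\Phi$ equal $-21k+\varphi'(1)$ on $J$ and are at least $-2k+\varphi'(0)$ outside $J$. The former are smaller, so this point minimizes $f+\Phi$ over $P$.

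Now consider a node at which at most $25k$ variables are fixed, at most $k/2$ of them to one. Choose $25k$ free variables of each sign of $\sigma$. Give them a common value $\rho'\in[0.01,0.02]$ that satisfies the equality, and set the other free variables to zero. Let $\sigma'$ equal $\sigma$ on the chosen variables and zero elsewhere. With $Y=v(\rho')\sigma'\sigma'^T$, the SDP objective is at most $-(50k)^2v(0.01)<\mu^*$, so the node is not pruned. The tree therefore has at least $\binom{25k}{k/2}\ge50^{k/2}$ nodes at depth $25k$.
\end{proof}

\section{Upper bounds on the relaxation gap}\label{sec:upper}

From now on, $m\ge1$ and the sets $S_i$ are as general as in \eqref{eq:miqp}.

\subsection{A norm adapted to the feasible polytope}

Let $K:=\{y\in\R^n:|y|\le v(p)\text{ for some }p\in P\}$. This set is compact and symmetric, and it is convex because $v$ is concave. By tightness it contains every $e_j/4$. We denote by $\|\cdot\|$ the norm with unit ball $K$. It is monotone in $|y|$, and its dual norm is
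\[
\|w\|_*=\max_{p\in P}|w|^Tv(p).
\]
We will use four elementary properties:
\begin{align}
&\|v(p)\|\le1\ \text{ for }p\in P,\qquad 4\|y\|_\infty\le\|y\|\le4\|y\|_1;\label{eq:n1}\\
&\|y\|^2\le\|g\|\,\|g'\|\quad\text{if }g,g'\ge0\text{ and }y^2\le gg';\label{eq:n2}\\
&|h^TQh|\le\Delta\|h\|^2,\qquad |g^TQh|\le2\Delta\|g\|\,\|h\|\quad\text{for }g,h\in\ker A;\label{eq:n3}\\
&\E\|\zeta\|^2\lesssim\ell\,\|g\|^2\quad\text{if $\zeta$ is a centered Gaussian vector with }\E\zeta^2\le g^2.\label{eq:n4}
\end{align}
Property \eqref{eq:n1} is immediate. Property \eqref{eq:n2} follows from $|y|\le(\tau g+g'/\tau)/2$ by optimizing over $\tau>0$. If $h\in\ker A$ and $|h|\le v(p)$ with $p\in P$, then $p\pm h\in P$ and $2h^TQh=f(p+h)+f(p-h)-2f(p)$. This and polarization give \eqref{eq:n3}. Finally, \eqref{eq:n4} follows from $|\zeta|\le|g|\max_{j:g_j\neq0}|\zeta_j/g_j|$ and the usual bound on the maximum of $n$ Gaussian variables.

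These properties already bound the gap of the SDP. We use an analytic center, as in~\cite{ye92}.

\begin{proposition}\label{prop:sdpgap}
The relative gap of $\mu_{\SDP}$ is at most $4n+1$.
\end{proposition}

\begin{proof}
By \eqref{eq:n1}--\eqref{eq:n3}, every $z\in P^\circ$ and $h\in\ker A$ satisfy
\begin{equation}\label{eq:basic}
|h^TQh|\le\Delta\,\|h^2/v(z)\|\le4\Delta\sum_jh_j^2/v(z_j).
\end{equation}
Let $c$ maximize $\sum_j\ln v(c_j)$ over $P^\circ$. For $x\in P$, concavity of $v$ and optimality of $c$ give
\[
\sum_j\frac{v(x_j)}{v(c_j)}\le n+\sum_j\frac{v'(c_j)(x_j-c_j)}{v(c_j)}\le n.
\]
If $(x,Y)$ is feasible in \eqref{eq:sdp}, then $Y$ is a sum of matrices $hh^T$ with $h\in\ker A$, and $Y_{jj}\le v(x_j)$. So \eqref{eq:basic} with $z=c$ gives $|\langle Q,Y\rangle|\le4n\Delta$. It remains to note that $\mu^*-f(x)\le\Delta$.
\end{proof}

\subsection{Entropy cuts}

We call $w\in\R^n_{\ge0}$ \emph{convexifying} if
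\begin{equation}\label{eq:convexifying}
h^TQh+\sum_jw_jh_j^2/v(z_j)\ge0\qquad\text{for all }z\in P^\circ,\ h\in\ker A.
\end{equation}
Let $\eta(t):=-t\ln t-(1-t)\ln(1-t)$ and $\Phi_w(x):=-2\sum_jw_j\eta(x_j)$. We refer to $f+\Phi_w$ as an \emph{entropy cut}. Its relative gap is that of the bound $\min_P(f+\Phi_w)$.

\begin{proposition}\label{prop:entropy}
If $w$ is convexifying, then $\Phi_w$ is admissible and $-\Phi_w\le4(\ln n+2)\|w\|_*$ on $P$. The entropy cut has relative gap at most $1+4(\ln n+2)\|w\|_*/\Delta$.
\end{proposition}

\begin{proof}
Admissibility follows from $\eta\ge0$ and $\eta''=-1/v$. For $0<t\le1/2$,
\[
\eta(t)\le t\ln(e/t)=t\ln n+t\ln\frac{e}{nt}\le2v(t)\ln n+\frac1n,
\]
and the last bound holds on $[0,1]$ by symmetry. Since $w_j\le4\|w\|_*$, summing gives the estimate for $\Phi_w$. The gap bound follows from $\mu^*-f\le\Delta$ on $P$.
\end{proof}

By \eqref{eq:basic}, the weights $w=4\Delta\one$ are always convexifying. This is a form of the familiar strong convexity of entropy expressed by Pinsker's inequality. These weights suffice when the upper bounds are redundant, as in semi-assignment problems. In that case each vertex of $P$ has at most $m$ nonzero entries, so $\one^Tx\le m$ on $P$. Then $\sum_j\eta(x_j)\le m\ln(en/m)$, and the relative gap is at most $1+8m\ln(en/m)$. In general, however, $\|\one\|_*$ can be of order $n$, and we have to adapt the weights to $Q$.

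\subsection{Existence of small convexifying weights}

We first show that $K$ contains a large knapsack body when $m$ is small. The proof uses an Auerbach basis, as in row sampling for $\ell_1$ regression~\cite{ddhkm}.

\begin{proposition}\label{prop:knapsack}
For every $x\in P^\circ$ there is $\omega\in\R^n_{\ge0}$ with $\omega^Tv(x)=m$ such that
\[
\|y\|\le11\max\{\|y\|_\infty,\ \omega^T|y|\}\qquad\text{for all }y\in\R^n.
\]
\end{proposition}

\begin{proof}
The function $\nu(\lambda):=\sum_jv(x_j)|\lambda^TA_{\cdot j}|$ is a norm on $\R^m$. It is the support function of the set $\{Ac:|c|\le v(x)\}$. Choose $\nu$-unit vectors $\lambda_1,\dots,\lambda_m$ whose determinant has the largest absolute value. By Cramer's rule, the coordinates of any $\lambda$ in this basis are at most $\nu(\lambda)$ in absolute value. Put $\omega_j:=\sum_k|\lambda_k^TA_{\cdot j}|$. Then $\omega^Tv(x)=m$, and
\begin{equation}\label{eq:support}
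|\lambda^TAg|\le\nu(\lambda)\,\omega^T|g|\qquad\text{for all }\lambda\in\R^m,\ g\in\R^n.
\end{equation}

Suppose that $\|y\|_\infty\le1$ and $\omega^T|y|\le1$. Let $g_j=|y_j|/4$ if $x_j\le1/2$, and $g_j=-|y_j|/4$ otherwise. Then $x_j+g_j\in[|g_j|,1-|g_j|]$, so $v(x+g)\ge3|y|/16$. By \eqref{eq:support}, there is $c$ with $|c|\le v(x)$ and $Ac=Ag$. Both $x+g$ and $x-c$ lie in $[0,1]^n$, and their midpoint $p$ lies in $P$. Concavity gives $v(p)\ge3|y|/32$, so $\|y\|\le32/3$.
\end{proof}

The next inequality is the dual form of the upper bound. We split a family of directions into scales and estimate the interaction of two scales in two ways. One uses Gaussian combinations. The other uses sparse random combinations, in the manner of Maurey's empirical method~\cite{pisier}.

\begin{proposition}\label{prop:dual}
Let $h_1,\dots,h_N\in\ker A$ and $z_1,\dots,z_N\in P^\circ$, and put $a:=\sum_kh_k^2/v(z_k)\in\R^n$. Then
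\[
-\sum_kh_k^TQh_k\lesssim\Delta\,(\sqrt n+m)\,\ell^3\,\|a\|.
\]
If $f$ is concave on $P$, then $\sqrt n+m$ can be replaced by $m$.
\end{proposition}

\begin{proof}
\emph{Normalization.} Discard the zero vectors $h_k$; we may assume that some vector remains. Maximize $-\sum_kt_kh_k^TQh_k$ over the polytope $\{t\ge0:\sum_kt_kh_k^2/v(z_k)=a\}$. An optimal vertex has at most $n$ nonzero entries. After replacing $h_k$ by $\sqrt{t_k}h_k$ and deleting or adding zero vectors, we may assume that $N=n$. Scale so that $\|a\|=1/2$. Then $a\le v(p)/2$ for some $p\in P$. The midpoint $x$ of $p$ and a point of $P^\circ$ satisfies $x\in P^\circ$ and $a\le v(x)$.

\emph{Splitting into scales.} Let $H$ have columns $h_1,\dots,h_n$. The level of the entry $H_{jk}$ is the smallest $s\in\{0,\dots,\bar s-1\}$ with $|H_{jk}|\ge2^{-s}v(z_k)_j$, or $\bar s$ if there is none. Write $H=\sum_{s=0}^{\bar s}H_s$, where $H_s$ keeps the entries of level $s$.

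By the Cauchy--Schwarz inequality, $(H\theta)^2$ and $(H_s\theta)^2$ are at most $a\sum_k\theta_k^2v(z_k)$. Hence, by \eqref{eq:n1} and \eqref{eq:n2},
\begin{equation}\label{eq:op}
\|H\theta\|\le\|\theta\|_2,\qquad\|H_s\theta\|\le\|\theta\|_2\qquad\text{for all }\theta\in\R^n.
\end{equation}
Put $g_s:=\sum_k|H_se_k|$. Then
\begin{equation}\label{eq:levels}
\|H_se_k\|\le2^{1-s},\qquad g_s\le2^sv(x)\ \text{ if }s<\bar s,\qquad\|g_s\|\le2^{s+1}.
\end{equation}
The first bound follows from the definition of the levels if $s\ge1$, and from \eqref{eq:op} if $s=0$. The second holds because an entry of level $s<\bar s$ satisfies $|H_{jk}|\le2^sH_{jk}^2/v(z_k)_j$. The third follows from the second if $s<\bar s$, and from the first and $n\le4^{\bar s}$ if $s=\bar s$.

\emph{Restoring the equalities.} Let $R$ be the orthogonal projector onto the span of the rows of $AH_0,\dots,AH_{\bar s}$, so that $\rank R\lesssim m\ell$. The matrices $G_s:=H_s(I-R)$ satisfy $AG_s=0$. With $\beta_{st}:=-\langle Q,G_sG_t^T\rangle$, we have
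\begin{equation}\label{eq:split}
-\sum_kh_k^TQh_k=-\langle Q,HRH^T\rangle+\sum_{s,t}\beta_{st}.
\end{equation}
Since $AH=0$, the first term is at most $\Delta\rank R$ by \eqref{eq:n3} and \eqref{eq:op}. For any random vector $\xi$ with $\E\xi\xi^T=I$, the same two properties give
\begin{align}
|\beta_{st}|&\le2\Delta\bigl(\E\|G_s\xi\|^2\bigr)^{1/2}\bigl(\E\|G_t\xi\|^2\bigr)^{1/2},\label{eq:beta}\\
\E\|G_s\xi\|^2&\le2\E\|H_s\xi\|^2+2\E\|R\xi\|_2^2\lesssim\E\|H_s\xi\|^2+m\ell.\label{eq:GH}
\end{align}
Fix $s\le t$. We make two choices of $\xi$.

\emph{Gaussian combinations.} Let $\xi$ be standard Gaussian. Row $j$ of $G_s$ is an orthogonal projection of row $j$ of $H_s$, so its Euclidean norm is at most $(g_s)_j$. The same holds for $t$. Thus \eqref{eq:n4}, \eqref{eq:levels} and \eqref{eq:beta} give
\begin{equation}\label{eq:gauss}
|\beta_{st}|\lesssim\Delta\,\ell\,2^{s+t}.
\end{equation}

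\emph{Sparse combinations.} Let $\xi=\sqrt{n/M}\sum_{i=1}^M\epsilon_ie_{k_i}$, where the signs $\epsilon_i$ and the indices $k_i\in[n]$ are uniform and independent. Then $\E\xi\xi^T=I$, and \eqref{eq:levels} gives
\begin{equation}\label{eq:crude}
\|H_r\xi\|\le2^{1-r}\sqrt{nM}\qquad\text{for every level }r.
\end{equation}
We claim that $M$ can be chosen so that
\begin{equation}\label{eq:claim}
\E\|H_s\xi\|^2\lesssim m\ell,\qquad \|H_t\xi\|\lesssim\sqrt m+n2^{-s-t}\sqrt{\ell/m}.
\end{equation}
If $n4^{-s}\le m$, take $M=1$ and use \eqref{eq:crude}. Otherwise $s<\bar s$, and we take $M=\lceil n\ell4^{-s}/m\rceil$. Then $\kappa:=M4^s/n$ lies in $[\ell/m,2\ell/m]$, and \eqref{eq:crude} gives the second bound in \eqref{eq:claim}.

For the first bound, put $y_i:=2^s|H_se_{k_i}|$. By \eqref{eq:n1} and \eqref{eq:levels}, we have $\|y_i\|\le2$, $\|y_i\|_\infty\le1$ and $\E\sum_iy_i\le\kappa v(x)$. Take $\omega$ from Proposition~\ref{prop:knapsack}, and define
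\[
X_0:=\sum_i\min\{1,\omega^Ty_i\},\qquad X_j:=\sum_i(y_i)_j\quad(j\in[n]),\qquad X:=\max_{0\le j\le n}X_j.
\]
Each $X_j$ is a sum of independent variables with values in $[0,1]$, and its mean is at most $\kappa m\le2\ell$. Hence $\E e^{X_j}\le e^{4\ell}$, and a union bound gives $\E X^2\lesssim\ell^2$. By Proposition~\ref{prop:knapsack}, the sum of those $y_i$ with $\omega^Ty_i\le1$ has norm at most $11X$. There are at most $X_0$ other terms, each of norm at most $2$. Therefore
\[
\|H_s\xi\|\le\kappa^{-1/2}\Bigl\|\sum_iy_i\Bigr\|\le13X\sqrt{m/\ell},
\]
which proves \eqref{eq:claim}. Together with \eqref{eq:beta} and \eqref{eq:GH}, it yields
\begin{equation}\label{eq:sparse}
|\beta_{st}|\lesssim\Delta\,\ell\,(m+n2^{-s-t}),\qquad|\beta_{ss}|\lesssim\Delta\,\ell\,m.
\end{equation}

\emph{Summation.} Since $\min\{2^{s+t},n2^{-s-t}\}\le\sqrt n$, the estimates \eqref{eq:gauss} and \eqref{eq:sparse} give $|\beta_{st}|\lesssim\Delta\ell(\sqrt n+m)$. If $f$ is concave on $P$, then $(\beta_{st})$ is a Gram matrix, so $|\beta_{st}|\le\sqrt{\beta_{ss}\beta_{tt}}\lesssim\Delta\ell m$. The sum in \eqref{eq:split} has $O(\ell^2)$ terms, and both claims follow.
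\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:upper}
Every instance of \eqref{eq:miqp} with tight bounds and $m\ge1$ has an entropy cut with relative gap $O((\sqrt n+m)\ell^4)$. If $f$ is concave on $P$, it has one with relative gap $O(m\ell^4)$.
\end{theorem}

\begin{proof}
Write the applicable bound of Proposition~\ref{prop:dual} as $\Lambda\|a\|$, and let $\mathcal W:=\{w\ge0:\|w\|_*\le\Lambda\}$. For $a\ge0$ we have $\max_{w\in\mathcal W}w^Ta=\Lambda\|a\|$. Take finitely many pairs $(z_k,h_k)\in P^\circ\times\ker A$ and a probability vector $t$. Proposition~\ref{prop:dual}, applied to the vectors $\sqrt{t_k}h_k$, gives
\[
\max_{w\in\mathcal W}\ \sum_kt_k\Bigl(h_k^TQh_k+w^T\bigl(h_k^2/v(z_k)\bigr)\Bigr)\ge0.
\]
By the minimax theorem, some $w\in\mathcal W$ satisfies \eqref{eq:convexifying} for all of these pairs. Since $\mathcal W$ is compact, some $w\in\mathcal W$ satisfies it for every pair. Proposition~\ref{prop:entropy} completes the proof.
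\end{proof}

\section{Computation of convexifying weights}\label{sec:compute}

Condition \eqref{eq:convexifying} consists of infinitely many matrix inequalities. In this section we replace it by a finite sufficient condition, a weighted form of the Schur test. Consider the following problem in a vector $w$, a symmetric matrix $N$ and a matrix $B\in\R^{n\times n}$:
\begin{subequations}\label{eq:weights}
\begin{align}
\min\quad&\|w\|_*\\
\text{s.t.}\quad&Z^T(Q+N)Z\succeq0\label{eq:w1}\\
&B_{ij}\ge0,\quad N_{ij}^2\le B_{ij}B_{ji},\qquad i,j\in[n]\label{eq:w2}\\
&\|B_{i\cdot}\|_*\le w_i,\qquad i\in[n].\label{eq:w3}
\end{align}
\end{subequations}
For $r\ge0$, quadratic programming duality gives
\[
\|r\|_*=\min_{\lambda\in\R^m,\ \alpha,\gamma\in\R^n_{\ge0}}\ b^T\lambda+\one^T\gamma+\sum_j\frac{(r_j-\lambda^TA_{\cdot j}+\alpha_j-\gamma_j)^2}{4r_j},
\]
where $c^2/0$ means $0$ if $c=0$ and $+\infty$ otherwise. So \eqref{eq:weights} is an SDP with one block of order $n-m$ and $O(n^2)$ blocks of order at most two.

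Its analysis rests on the following counterpart of Proposition~\ref{prop:dual}.

\begin{proposition}\label{prop:dual2}
Let $Y\succeq0$ satisfy $AY=0$. Let $W\in\R^{n\times n}_{\ge0}$ satisfy $Y_{ij}^2\le W_{ij}W_{ji}$ for all $i,j$, and put $a_i:=\|W_{i\cdot}\|$. Then $|\langle Q,Y\rangle|\lesssim\Delta\sqrt{mn}\,\ell^3\|a\|$.
\end{proposition}

\begin{proof}
We may scale so that $\|a\|=1$. Then $Y_{ii}\le W_{ii}\le a_i\le1$. Write $Y=HH^T$. Since $|Y_{ij}|\le(W_{ij}+W_{ji})/2$, every $\lambda\in\R^n$ satisfies
\[
\|H^T\lambda\|_2^2\le\sum_i|\lambda_i|\sum_jW_{ij}|\lambda_j|\le\|\lambda\|_*\sum_i|\lambda_i|a_i\le\|\lambda\|_*^2.
\]
Hence $\|H\theta\|\le\|\theta\|_2$ for all $\theta$.

Let $I_s:=\{i:4^{-s-1}<a_i\le4^{-s}\}$ for $0\le s<\bar s$, and $I_{\bar s}:=\{i:a_i\le4^{-\bar s}\}$. Let $H_s$ keep the rows of $H$ in $I_s$ and be zero elsewhere. By monotonicity, $\|H_s\theta\|\le\|\theta\|_2$. For $s<\bar s$, the restriction of $\sqrt a$ to $I_s$ is at most $2^{s+1}a$. For $s=\bar s$, it has norm at most $4n2^{-\bar s}\le2^{\bar s+2}$. By \eqref{eq:n4}, a standard Gaussian vector $\xi$ therefore satisfies $\E\|H_s\xi\|^2\lesssim\ell4^s$ for all $s$.

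Next we construct a projection onto $\ker A$. The Kiefer--Wolfowitz theorem~\cite{kw} states that a compact set spanning $\R^m$ carries a finitely supported probability measure whose second moment matrix $\Sigma$ is invertible and satisfies $u^T\Sigma^{-1}u\le m$ on the set. Apply it to $AK$. This gives atoms $Ay_k$, with $y_k\in K$, and probabilities $\pi_k$. Let $J$ have columns $\sqrt{\pi_k}\,y_k$, so that $\|J\theta\|\le\|\theta\|_2$ and $AJ(AJ)^T=\Sigma$. Define
\[
F:=[\,H_0\ \cdots\ H_{\bar s}\ \ J\,],\qquad\Pi:=I-F(AF)^+A.
\]
Then $\|F\theta\|\le\sqrt{\bar s+2}\,\|\theta\|_2$. Since $AF$ has full row rank, $\Pi$ maps $\R^n$ into $\ker A$, and it fixes $\ker A$.

The vector $(AF)^+u$ is the solution of $AF\theta=u$ of least Euclidean norm. For $u=Ay$, there is a solution supported on the block $J$ with $\|\theta\|_2^2=u^T\Sigma^{-1}u\le m\|y\|^2$. For $u=AH_s\xi$, there is one supported on the block $H_s$, namely the projection of $\xi$ onto the row space of $AH_s$. Its expected squared norm is at most $m$. Consequently,
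\begin{equation}\label{eq:proj}
\|\Pi y\|\lesssim\sqrt{m\ell}\,\|y\|,\qquad\E\|\Pi H_s\xi\|^2\lesssim\ell\,(4^s+m).
\end{equation}

Put $\beta_{st}:=\langle\Pi^TQ\Pi,H_sH_t^T\rangle$. Since $\Pi Y\Pi^T=Y$, we have $\langle Q,Y\rangle=\sum_{s,t}\beta_{st}$. By \eqref{eq:n3} and the second bound in \eqref{eq:proj},
\[
|\beta_{st}|\lesssim\Delta\ell\,(2^s+\sqrt m)(2^t+\sqrt m)\lesssim\Delta\ell\,(2^{s+t}+\sqrt{mn}).
\]
On the other hand, $H_sH_t^T$ is the $I_s\times I_t$ block of $Y$, padded with zeros. With $\tau=2^{s-t}$, we have $|Y_{ij}|\le\tau W_{ij}+W_{ji}/\tau$. So this block can be written as
\[
\sum_{i\in I_s}e_ir_i^T+\sum_{j\in I_t}c_je_j^T,\qquad\|r_i\|\le\tau a_i,\quad\|c_j\|\le a_j/\tau.
\]
Using $\|e_i\|\le4$, \eqref{eq:n3} and the first bound in \eqref{eq:proj}, we obtain
\[
|\beta_{st}|\lesssim\Delta\,m\ell\,(\tau n4^{-s}+n4^{-t}/\tau)\lesssim\Delta\ell\,mn\,2^{-s-t}.
\]
The smaller of the two estimates is $O(\Delta\ell\sqrt{mn})$. Summing over $s$ and $t$ proves the claim.
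\end{proof}

\begin{theorem}\label{thm:compute}
Suppose that the bounds are tight and $m\ge1$. Every $w$ feasible in \eqref{eq:weights} is convexifying. If its objective value is at most twice the optimum, then its entropy cut has relative gap $O(\sqrt{mn}\,\ell^4)$.
\end{theorem}

\begin{proof}
For $z\in P^\circ$, constraints \eqref{eq:w2} and \eqref{eq:w3} and the arithmetic-geometric mean inequality give
\[
h^TNh\le\sum_{i,j}\sqrt{B_{ij}B_{ji}}\,|h_ih_j|\le\sum_{i,j}B_{ij}\,h_i^2\,\frac{v(z_j)}{v(z_i)}\le\sum_i\frac{w_ih_i^2}{v(z_i)}.
\]
Together with \eqref{eq:w1}, this proves \eqref{eq:convexifying}.

Write the bound of Proposition~\ref{prop:dual2} as $\Lambda\|a\|$. Let $\mathcal C$ be the compact convex set of triples $(w,N,B)$ that satisfy \eqref{eq:w2}, \eqref{eq:w3} and $\|w\|_*\le\Lambda$. Fix $Y\succeq0$ with $AY=0$. Let $W$ range over the convex set of matrices allowed in Proposition~\ref{prop:dual2}, and let $a(W)$ be the vector of row norms. Then
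\begin{align*}
\max_{\mathcal C}\,\langle N,Y\rangle&=\max_{\mathcal C}\sum_{i,j}|Y_{ij}|\sqrt{B_{ij}B_{ji}}=\max_{\mathcal C}\,\inf_W\sum_{i,j}B_{ij}W_{ij}\\
&=\inf_W\,\max_{\mathcal C}\sum_{i,j}B_{ij}W_{ij}=\inf_W\Lambda\|a(W)\|\ge-\langle Q,Y\rangle.
\end{align*}
The second equality is again the arithmetic-geometric mean inequality, and the third is the minimax theorem. Apply the minimax theorem once more, over the matrices $Y$ of trace one. It gives a triple in $\mathcal C$ that satisfies \eqref{eq:w1}. So the optimal value of \eqref{eq:weights} is at most $\Lambda$, and Proposition~\ref{prop:entropy} applies.
\end{proof}

On a given instance this cut can be weaker than \eqref{eq:sdp}. It can be used together with quadratic cuts, in which case both bounds are retained.

\section{Worst-case instances}\label{sec:lower}

We now show that no choice of univariate functions, and no number of cuts, improves Theorem~\ref{thm:upper} by more than a power of $\log n$. In each construction we exhibit one point $\bar x\in P$ at which every separable cut is weak. The first has one equality and an indefinite objective.

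\begin{proposition}\label{prop:sqrt}
For every $k\ge1$ there is an instance with $3k$ variables and one equality on which $\mu_{\SEP}$ has relative gap at least $\frac14\sqrt{2k-1}-\frac12$. The variables may be binary or continuous.
\end{proposition}

\begin{proof}
Use variables $t_j,y_j,y_j'$, $j\in[k]$, in $\{0,1\}$ or $[0,1]$. Minimize $f=\sum_jt_j(y_j-y_j')$ subject to $\sum_j(y_j+y_j')=1$. The bounds are tight, $\mu^*=-1$ and $\Delta=2$. Let $\bar x$ have $t_j=1/2$ and $y_j=y_j'=\epsilon:=1/(2k)$, so that $f(\bar x)=0$.

Fix $j$. Let $p$, $p'$ and $h$ vanish outside the coordinates $(t_j,y_j,y_j')$. In these coordinates, let
\[
p=(0,1,0),\qquad p'=(1,0,1),\qquad h=\bigl(\tfrac12,-\sqrt{v(\epsilon)},\sqrt{v(\epsilon)}\bigr).
\]
Proposition~\ref{prop:triangle} applies, and the coefficient of each $-\varphi_i(\bar x_i)$ in \eqref{eq:triangle} is one. Since $h^TQh=-\sqrt{v(\epsilon)}$, these three variables contribute at most $-\sqrt{v(\epsilon)}$ to $\Phi(\bar x)$. Summing over $j$ gives $\mu_{\SEP}\le-k\sqrt{v(\epsilon)}=-\frac12\sqrt{2k-1}$.
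\end{proof}

The second construction accounts for the dependence on $m$. It bounds a quantity $\theta_j^2$ by a multiple of $y_j+1/k$, using one pair of slack variables for each scale. Every single slack variable still has a large range, and this limits what a separable cut can do.

\begin{proposition}\label{prop:m}
Let $\bar r\ge1$ be an integer and $k=4^{\bar r}$. There is an instance with a concave objective, $k(2\bar r+3)+1$ continuous variables and $k(2\bar r+1)+1$ equalities on which $\mu_{\SEP}$ has relative gap at least $3k/80-1$.
\end{proposition}

\begin{proof}
Use nonnegative variables $y_0,\dots,y_k$ with $y_0\le1$, and nonnegative variables $s^\pm_{jr}$ for $j\in[k]$ and $0\le r\le\bar r$. Abbreviate $\theta_j:=s^+_{j0}-s^-_{j0}$. Minimize $f=-\sum_j\theta_j^2$ subject to the linearly independent equalities
\[
\sum_{j=1}^ky_j=1,\qquad s^+_{jr}+s^-_{jr}=2^{-r}y_0+2^ry_j\quad(r\ge0),\qquad s^+_{jr}-s^-_{jr}=\theta_j\quad(r\ge1).
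\]
Let each $S_i$ be the interval from zero to the largest value of the variable under these constraints. The bounds are then tight, and we do not rescale them.

For every $r$ we have $|\theta_j|\le2^{-r}+2^ry_j$. Take the largest $r\le\bar r$ with $y_j\le4^{-r}$. This gives $\theta_j^2\le4^{1-r}\le16y_j+4/k$. Hence $\mu^*=-\Delta$ and $0<\Delta\le20$.

A point of $P$ with $\theta=0$ is determined by $y$. Let $\bar x$ be the point with $\theta=0$, $y_0=1$ and $y_1=\dots=y_k=1/k$. Fix $j$, and let $p$ and $p'$ be points with $\theta=0$ that have $y_0=y_j=0$ and $y_0=y_j=1$, respectively. At $p$, $\bar x$ and $p'$, the variable $s^\pm_{jr}$ takes the values
\[
0\ <\ \tfrac12(2^{-r}+2^r/k)\ <\ \tfrac12(2^{-r}+2^r).
\]
The product of the two increments is at least $(1-1/k)/4\ge3/16$, for every $r$.

Let $h$ equal $\pm1$ on $s^\pm_{jr}$ for all $r$, and zero elsewhere. Then $Ah=0$ and $h^TQh=-4$. All variables are continuous, so every $\varphi_i(\bar x_i)$ is nonpositive. By Proposition~\ref{prop:triangle}, the variables $s^\pm_{j0},\dots,s^\pm_{j\bar r}$ contribute at most $-3/4$ to $\Phi(\bar x)$. Since $f(\bar x)=0$, summing over $j$ gives $\mu_{\SEP}\le-3k/4$.
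\end{proof}

The third result shows that a logarithm is necessary even for a concave objective and one equality. On this instance, the cut of Example~\ref{ex:card}(ii) is optimal up to an additive constant.

\begin{proposition}\label{prop:log}
In Example~\ref{ex:card} with $k=1$, $n\ge4$ and continuous variables,
\[
\mu^*=-1,\qquad\mu_{\SDP}=-(n-1),\qquad-2\ln n\le\mu_{\SEP}\le-2\ln n+6.
\]
\end{proposition}

\begin{proof}
Only the last inequality remains to be proved. Let $\bar x=\one/n$, so that $f(\bar x)=0$, and let $\Phi$ be admissible. As in the proof of Proposition~\ref{prop:triangle}, we may assume that $\Phi$ is smooth. The permutations that map $\sigma$ to $\pm\sigma$ act transitively on $[n]$ and preserve $f$, $P$ and $\bar x$. Averaging over them, we may also assume that all $\varphi_i$ equal one function $\varphi$.

Let $1\le r<n/2$ be an integer and $0\le t\le1/(2r)$. Some point of $P$ has $r$ coordinates of each sign of $\sigma$ equal to $t$. Let $h$ agree with $\sigma$ on these $2r$ coordinates and vanish elsewhere. Convexity in direction $h$ gives $\varphi''(t)\ge4r$. Taking $r=1$ shows that $\varphi''>0$ on $[0,1/2]$. Taking $r=\lfloor1/(2t)\rfloor$ shows that $\varphi''(t)\ge2/t-4$ on $(1/n,1/2]$.

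Now apply the integral formula for the error of linear interpolation on $[0,1/2]$ at the point $1/n$. Its kernel is nonnegative and equals $(1-2t)/n$ for $t\ge1/n$. Since $\varphi(0)\le0$ and $\varphi(1/2)\le0$,
\[
-\Phi(\bar x)=-n\varphi(1/n)\ge\int_{1/n}^{1/2}(1-2t)\Bigl(\frac2t-4\Bigr)dt\ge2\ln\frac n2-4\ge2\ln n-6.\qedhere
\]
\end{proof}

It remains to collect the bounds. Consider all instances that satisfy the assumptions of \S\ref{sec:intro} and have at most $n$ variables and between $1$ and $m$ equalities. Let $\Gamma_{\SDP}(n,m)$ and $\Gamma_{\SEP}(n,m)$ be the suprema of the relative gaps of $\mu_{\SDP}$ and $\mu_{\SEP}$ over these instances. A superscript $\mathrm c$ restricts the supremum to objectives that are concave on $P$.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $1\le m\le n$,
\begin{gather*}
n-3\ \le\ \Gamma^{\mathrm c}_{\SDP}(n,m)\ \le\ \Gamma_{\SDP}(n,m)\ \le\ 4n+1,\\
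\sqrt n+\frac m{\ln(2m)}\ \lesssim\ \Gamma_{\SEP}(n,m)\ \lesssim\ (\sqrt n+m)\ln^4n,\\
\ln n+\frac m{\ln(2m)}\ \lesssim\ \Gamma^{\mathrm c}_{\SEP}(n,m)\ \lesssim\ m\ln^4n.
\end{gather*}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:sdpgap} and Theorem~\ref{thm:upper}. Proposition~\ref{prop:log}, with $2\lfloor n/2\rfloor$ variables, gives $\Gamma^{\mathrm c}_{\SDP}\ge n-3$ and $\Gamma^{\mathrm c}_{\SEP}\gtrsim\ln n$. Proposition~\ref{prop:sqrt} gives $\Gamma_{\SEP}\gtrsim\sqrt n$. These lower bounds suffice when $m$ is below any fixed constant. For larger $m$, apply Proposition~\ref{prop:m} with the largest $\bar r$ such that $4^{\bar r}(2\bar r+3)+1\le m$. Then $4^{\bar r}\gtrsim m/\ln(2m)$, so $\Gamma_{\SEP}\ge\Gamma^{\mathrm c}_{\SEP}\gtrsim m/\ln(2m)$. The maximum of two lower bounds is at least half their sum.
\end{proof}

\section{Conclusions}\label{sec:concl}

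We analyzed cuts that add univariate functions to a quadratic objective and are required to be convex only on the feasible polytope. For problems with tight bounds and $m\ge1$ equalities, their worst-case relative gap is $\widetilde\Theta(\sqrt n+m)$ in general and $\widetilde\Theta(m)$ for concave objectives, compared with $\Theta(n)$ for quadratic cuts. Thus the worst-case SDP guarantee can be improved substantially when there are few equalities, but by at most logarithmic factors when $m$ is proportional to $n$. We have not determined the exact powers of the logarithm. It also remains open whether weights as good as those of Theorem~\ref{thm:upper} can be computed efficiently, and how entropy cuts perform inside a solver.

\begin{thebibliography}{99}

\bibitem{af} I.G. Akrotirianakis, C.A. Floudas. A new class of improved convex underestimators for twice continuously differentiable constrained NLPs. \emph{J. Global Optim.} 30 (2004).

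\bibitem{ans} K.M. Anstreicher. On convex relaxations for quadratically constrained quadratic programming. \emph{Math. Program.} 136 (2012).

\bibitem{bep} A. Billionnet, S. Elloumi, M.-C. Plateau. Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: the QCR method. \emph{Discrete Appl. Math.} 157 (2009).

\bibitem{bw} C. Buchheim, A. Wiegele. Semidefinite relaxations for non-convex quadratic mixed-integer programming. \emph{Math. Program.} 141 (2013).

\bibitem{ddhkm} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M.W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.} 38 (2009).

\bibitem{dong} H. Dong. Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. \emph{SIAM J. Optim.} 26 (2016). arXiv:1403.5317.

\bibitem{hx} H. Hu, M. Xu. Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations. arXiv:2610.11154 (2026).

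\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12 (1960).

\bibitem{mf} C.A. Meyer, C.A. Floudas. Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline $\alpha$BB underestimators. \emph{J. Global Optim.} 32 (2005).

\bibitem{nrt} A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.} 86 (1999).

\bibitem{nes} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9 (1998).

\bibitem{nrs} C.J. Nohra, A.U. Raghunathan, N.V. Sahinidis. SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021).

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique (1980--1981).

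\bibitem{rym} A. Rangarajan, A. Yuille, E. Mjolsness. Convergence properties of the softassign quadratic assignment algorithm. \emph{Neural Comput.} 11 (1999).

\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958).

\bibitem{vav} S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57 (1992).

\bibitem{ye92} Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. \emph{Math. Program.} 56 (1992).

\bibitem{ye99} Y. Ye. Approximating quadratic programming with bound and quadratic constraints. \emph{Math. Program.} 84 (1999).

\end{thebibliography}

\end{document}
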